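# Regularity without Normality for Strongly Bracket Generating Systems under a Smooth State Constraint

Claude

*Autonomous unpublished manuscript*

We study minimizers of the energy $\frac12\int|u|^2$ for a smooth driftless control system whose state is confined to a closed set $K$. If the system is strongly bracket generating and $\partial K$ is of class $C^{1,1}$, we prove that every optimal control is continuous on the open time interval, so that every optimal trajectory is $C^1$ there. Neither normality of the maximum principle nor an inward pointing condition is assumed, and normality can indeed fail. For two independent vector fields in $\mathbb R^3$ the converse holds: if their distribution is not everywhere contact, then some $C^\infty$ constraint admits a minimizer with a corner. Examples in the Heisenberg group show that corners also occur for a boundary of class $C^{1,\alpha}$ for all $\alpha<1$ and for two transversal smooth constraints, and that a minimizer may leave its initial point along a logarithmic spiral.

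*Keywords:* Optimal control, state constraints, abnormal minimizers, characteristic points, sub-Riemannian obstacle problem

*2020 Mathematics Subject Classification:* 49N60, 49K15, 53C17

## 1. Introduction

Let $X_1,\dots,X_m$ be $C^\infty$ vector fields on $\mathbb R^n$ and let $g(x)$ be the matrix with columns $X_i(x)$. We deal with the control system

$$x'(t)=g(x(t))u(t),\qquad u(t)\in\mathbb R^m,\tag{1}$$

the state constraint

$$x(t)\in K\quad\text{for all }t,\tag{2}$$

where $K$ is closed, and the Bolza problem

$$\min\Big\{\varphi(x(0),x(1))+\frac12\int_0^1|u(t)|^2dt\ \Big|\ (1),\ (2),\ (x(0),x(1))\in K_1\Big\}.\tag{3}$$

The function $\varphi$ and the set $K_1$ are arbitrary. In particular, both end points may be fixed.

The Hamiltonian $\frac12|g(x)^*p|^2$ is smooth. Hence, by a theorem of Frankowska [9, Theorem 3.4], a minimizer is $C^1$ provided that $K$ is sleek and the maximum principle holds in *normal* form. The sufficient conditions for normality in [9, Section 6] ask for a free end point and for a velocity transversal to $\partial K$. No such velocity exists at a *characteristic point*, that is, a point where all the $X_i$ are tangent to $\partial K$. These points are often unavoidable: for two independent fields in $\mathbb R^3$, every smoothly embedded sphere has one, because it carries no line field.

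We ask whether differentiability survives when the state constraint itself destroys normality. To isolate this effect, we consider *strongly bracket generating* systems. Writing $X_w=\sum w_iX_i$, this means

$$\operatorname{span}\{X_i(x),\,[X_w,X_i](x)\mid 1\le i\le m\}=\mathbb R^n\qquad\forall\,x\in\mathbb R^n,\ \forall\,w\ne0.\tag{4}$$

Contact distributions, such as those of the Heisenberg groups and of the unicycle, satisfy (4). Without state constraints, all minimizers of such systems are normal and smooth [19]. With a polynomial constraint in the Heisenberg group, a minimizer may have no normal multiplier on any neighborhood of a given time (Example 6.3).

Our main result, Theorem 4.1, is that *under (4), if $\partial K$ is of class $C^{1,1}_{loc}$, then every optimal control for (3) is continuous on $(0,1)$.* Theorem 5.2 gives a converse. For two pointwise independent fields in $\mathbb R^3$, condition (4) holds if and only if all minimizers, for all $C^\infty$ constraints, are $C^1$ on $(0,1)$.

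The other restrictions are needed already in the Heisenberg group.

*i*) Sleekness is no longer enough. A minimizer can have a corner when $\partial K$ is $C^{1,\alpha}$ for every $\alpha<1$ (Example 6.1).

*ii*) Corners also occur for transversal intersections of smooth sets, the constraints of [9, Section 4] (Example 6.2).

*iii*) The conclusion does not extend to the end points. A logarithmic spiral is optimal in a solid paraboloid (Example 6.4).

Regularity under state constraints goes back to Hager [12] and was developed, among other places, in [11, 9, 4, 5, 7]. These works use normal multipliers, whose existence is assumed or follows from a qualification condition; see [10] for such conditions. For the Riemannian obstacle problem, where there are no characteristic points, see [1]. Regularity of abnormal minimizers has been studied for unconstrained bracket generating systems. There Hakavuori and Le Donne [13] excluded corners, $C^1$ theorems were obtained in [2, 3], and nonsmooth minimizers were found in [8, 18]. Our examples show that the theorem of [13] fails under a half-space constraint. We know of no earlier regularity theorem covering abnormal constrained minimizers at characteristic points.

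The proof approximates the minimizer by normal extremals of penalized problems. Their multipliers have large total mass. The main observation is that only a small fraction of this mass can lie near a characteristic point. We establish this with the hole-filling device of Widman [21] and then control mean oscillations of the optimal control. The idea of turning a Hölder bound for the cost of correcting end points into regularity of abnormal controls appears, without constraints and for $L^p$ moduli, in the work of Lokutsievskiy and Zelikin [15]. Our minimality proofs are in the spirit of Liu and Sussmann [14].

Section 2 collects notation and two comparison lemmas. Sections 3 and 4 treat noncharacteristic and characteristic points respectively. Section 5 contains the converse and Section 6 the examples.

## 2. Preliminaries

The length of a trajectory/control pair $(x,w)$ of (1) is $\int|w|$. Trajectories can be reversed, and can be reparametrized so that $|w|=1$. Let $d_K(x,y)$ be the infimum of the lengths of trajectories joining $x$ to $y$ in $K$.

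**Definition 2.1.** A pair $(z,u)$ satisfying (1), (2) on $[0,T]$ is a *shortest arc* if $|u|=1$ a.e. and $d_K(z(0),z(T))=T$.

On a shortest arc, $d_K(z(s),z(t))=|s-t|$. By the Cauchy–Schwarz inequality, a nonconstant minimizer of (3) becomes a shortest arc after a linear change of time. Conversely, every shortest arc gives a minimizer of (3) with fixed end points. So we work with shortest arcs. We write

$$u_{t,\ell}=\frac1{2\ell}\int_{t-\ell}^{t+\ell}u(s)\,ds .$$

Throughout Sections 2–4 we assume (4) and $\partial K\in C^{1,1}_{loc}$. The latter means that near each boundary point $K=\{h\le0\}$, with $h\in C^{1,1}$ and $\nabla h\neq0$.

Fix a shortest arc $(z,u)$ and an interior time at which $z$ lies on $\partial K$. Translate this time to $0$ and set $x_0=z(0)$. Choose $h$ so that $\nu=\nabla h(x_0)$ is a unit vector, and a closed ball $V$ centered at $x_0$ on which $K=\{h\le0\}$ and

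$$\langle\nabla h,\nu\rangle\ge1/2 .\tag{5}$$

Define $a(x)=g(x)^*\nabla h(x)$. A point $x\in\partial K\cap V$ is characteristic exactly when $a(x)=0$. For some $L\ge1$, every trajectory in $V$ satisfies

$$\frac d{dt}h(x)=\langle a(x),w\rangle,\qquad\Big|\frac d{dt}a(x)\Big|\le L|w|\quad\text{a.e.}\tag{6}$$

With $[X,Y]=DY\,X-DX\,Y$, define the $m\times m$ matrix $\Omega(x,q)$ by $(\Omega(x,q)w)_i=\langle q,[X_w,X_i](x)\rangle$. By (4), homogeneity and compactness,

$$|q|\,|w|\le C\big(|g(x)^*q|\,|w|+|\Omega(x,q)w|\big)\qquad\forall\,x\in V,\ q\in\mathbb R^n,\ w\in\mathbb R^m.\tag{7}$$

We restrict $z$ to $I=[-R,R]$, where $R\le1$ is sufficiently small. Unless stated otherwise, positive constants $c,C$ depend only on $g$ and $h$ on $V$, and not on $R$.

We use the following special case of the constrained maximum principle [20, Theorem 9.3.1]. Here $\partial\Phi$ and $N_S$ are Clarke's generalized gradient and normal cone, and $q$ corresponds to $p+\psi$ in [9].

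**Proposition 2.2.** *Let $\Phi$ be Lipschitz, $S\subset\mathbb R^{2n}$ be closed, and $\mathcal L(t,w)\ge\frac12|w|^2$ be measurable in $t$ and $C^1$ in $w$. Suppose that $(x,w)$ minimizes $\Phi(x(\alpha),x(\beta))+\int_\alpha^\beta\mathcal L(t,w)dt$, with finite value, among trajectories in $K$ with end points in $S$, and that $x$ takes values in $\operatorname{Int}V$. Then there are $\lambda\in\{0,1\}$, a finite measure $\mu\ge0$ carried by $\{t\mid h(x(t))=0\}$ and a vector $q(\alpha-)$, not all zero, such that the solution of*

$$q(t)=q(\alpha-)-\int_\alpha^tDX_{w(s)}(x(s))^*q(s)\,ds+\int_{[\alpha,t]}\nabla h(x(s))\,d\mu(s)\tag{8}$$

*satisfies $g(x)^*q=\lambda\nabla_w\mathcal L(t,w)$ a.e. and*

$$(q(\alpha-),-q(\beta))\in\lambda\partial\Phi(x(\alpha),x(\beta))+N_S(x(\alpha),x(\beta)).$$

By (8), the function $v=g(x)^*q$ is right continuous, has bounded variation, and

$$dv=\Omega(x,q)w\,dt+a(x)\,d\mu .\tag{9}$$

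**Remark.** On a piece of a shortest arc lying in $\operatorname{Int}K$, the same conditions hold with $\mathcal L=\frac12|w|^2$ and $\mu=0$. Then (7) and (9) exclude $\lambda=0$, so $u$ is smooth there. □

For groups of step two, the next lemma is a weak form of the results of Monti and Morbidelli [16] on $C^{1,1}$ domains. We give a direct proof in our setting.

**Lemma 2.3.** *For all $x,y\in K$ near $x_0$, we have $d_K(x,y)\le C|x-y|^{1/2}$.*

**Proof.** The fields and their first brackets span $\mathbb R^n$. So any two points $x,y$ near $x_0$ are joined by an unconstrained trajectory of length at most $C_0|x-y|^{1/2}$, see [17]. We claim that for a small $c\in(0,1)$, all $x$ near $x_0$ and all small $\eta>0$,

$$h(x)\le-\eta,\quad|x-y|\le c\eta\quad\Longrightarrow\quad d_K(x,y)\le3\sqrt\eta .\tag{10}$$

Set $b=|a(x)|$. If $b\le8L\sqrt\eta$, take the unconstrained trajectory. Its length is at most $C_0\sqrt{c\eta}\le\sqrt\eta$, so $|a|\le9L\sqrt\eta$ along it. Thus $h$ increases by at most $9LC_0\sqrt c\,\eta\le\eta$, and the trajectory stays in $K$.

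Let $b>8L\sqrt\eta$. We have $y\in K$ and $|a(y)-a(x)|\le L\sqrt\eta$. Starting from $x$ and from $y$, apply the constant control $-a(x)/b$ for time $\sqrt\eta$. By (6), $h$ decreases at rate at least $b/2$ along both trajectories. Their end points satisfy $h(\tilde x)\le-b\sqrt\eta/2$ and $|\tilde x-\tilde y|\le2c\eta$. Join $\tilde x$ to $\tilde y$ by a trajectory of length at most $C_0\sqrt{2c\eta}\le\sqrt\eta/4$. On it $|a|\le2b$, so it stays in $K$. This proves (10).

Now let $x,y\in K$ and set $s_j=2c^{-1}|x-y|(1-c/2)^j$. By (5), $h(x-s_j\nu)\le-s_j/2$, and likewise for $y$. So (10) applies to the pair $x-s_0\nu,\ y-s_0\nu$, and to consecutive terms of each of the sequences $x-s_j\nu$ and $y-s_j\nu$. The concatenation of all the resulting trajectories joins $x$ to $y$ and has length at most $C\sum_j\sqrt{s_j}\le C|x-y|^{1/2}$. □

**Lemma 2.4.** *There is $c_1>0$ such that, if $[s,s+r]\subset I$ and $|a(z(s))|\le3Lr$, then*

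$$\max_{s\le t\le s+r}\Big|\int_s^tu\Big|\ge c_1r .$$

**Proof.** Let $U(t)=\int_s^tu$, $\bar U=U(s+r)$ and $\max|U|=\varepsilon r$, so that $\varepsilon\le1$. Integration by parts gives

$$z(s+r)=z(s)+g(z(s))\bar U+O(\varepsilon r^2).$$

Apply the constant control $\bar U$ for unit time, starting from $z(s)$. This trajectory has length at most $\varepsilon r$ and ends within $C\varepsilon r^2$ of $z(s+r)$. By (6), $h\le C\varepsilon r^2$ along it.

The differential of the corresponding flow is within $Cr$ of the identity. So by (5), moving the initial point by $-C'\varepsilon r^2\nu$, for a suitable constant $C'$, gives a trajectory in $K$ with the same control. Correcting its two ends by Lemma 2.3, we get

$$r=d_K(z(s),z(s+r))\le\varepsilon r+C\sqrt\varepsilon\,r .$$

This bounds $\varepsilon$ from below. □

## 3. Lipschitz Continuity away from Characteristic Points

In the normal case, the Lipschitz continuity asserted below follows from [9, Theorem 4.2], and the use of first and last contact times goes back to [12]. We also need the abnormal case, and estimates that remain usable as $a$ tends to zero.

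**Proposition 3.1.** *Let $b=|a(z(t))|>0$, $0<r\le b/(2L)$ and $[t-r,t+r]\subset I$. Then there is $N\ge1/r$ such that $u$ has a $CN$-Lipschitz representative on $J=(t-r,t+r)$. Moreover, there is a constant $C_1>1$ such that, if $Nr\ge C_1$, then for some unit vector $e_0$*

$$\operatorname{dist}(u_{t,\ell},\mathbb R_+e_0)\le C\Big(\frac1{N\ell}+\frac\ell r\Big)\qquad\forall\,\ell\in(0,r).\tag{11}$$

**Proof.** Write $J=(\alpha,\beta)$ and $\hat a=a(z(t))/b$. On $[\alpha,\beta]$ we have $\langle a(z),\hat a\rangle\ge b/2$ and $|a(z)|\le2b$.

To avoid degenerate multipliers, we let the end points slide:

$$x(\alpha)=e^{\theta_1X_{\hat a}}z(\alpha),\qquad x(\beta)=e^{\theta_2X_{\hat a}}z(\beta),$$

with $\theta_1,\theta_2$ in a small closed interval centered at $0$. The function $h$ is monotone on these two integral curves. So if $x$ is a trajectory in $K$, the pieces joining its end points to those of $z$ lie in $K$, and $|\theta_1|+|\theta_2|+\int|w|\ge\beta-\alpha$. Since $\frac12|w|^2\ge|w|-\frac12$, the pair $(z,u)$ minimizes $|\theta_1|+|\theta_2|+\frac12\int|w|^2$. Apply Proposition 2.2. Below, $a$ and $\Omega$ are evaluated along $(z,q)$.

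*Case 1: $\lambda=0$.* Suppose that $q\equiv0$ on $J$. Then $\mu(J)=0$, $q(\alpha-)=-\mu(\{\alpha\})\nabla h(z(\alpha))$ and $q(\beta)=\mu(\{\beta\})\nabla h(z(\beta))$. By transversality these two vectors are orthogonal to $X_{\hat a}$. Hence both atoms vanish, and all multipliers are zero, which is excluded.

So $q\not\equiv0$ on $J$. Since $v=0$ on $J$, (9) shows that there $d\mu=\rho\,dt$ with $\Omega u+\rho a=0$ and $0\le\rho\le C|q|/b$. Thus $|q'|\le C|q|/b$, and $q$ vanishes nowhere on $J$. By (7), $\Omega$ is invertible and $\|\Omega^{-1}\|\le C/|q|$. As $|u|=1$ and $\rho\ge0$, the control $u$ coincides a.e. with

$$e:=-\Omega^{-1}a/|\Omega^{-1}a| .\tag{12}$$

We have $|\Omega^{-1}a|\ge cb/|q|$ and $|(\Omega^{-1}a)'|\le C/|q|$. Hence $|e'|\le C/b$, and the statement holds with $N=1/r$.

*Case 2: $\lambda=1$.* We may take $u=v$. The function $y=h(z)\le0$ has derivative $\langle a,u\rangle$, and by (9)

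$$dy'=G\,dt+|a|^2d\mu,\qquad|G|\le C(1+b|q|).$$

At a zero of $y$ in $J$, the left derivative is nonnegative and the right derivative is nonpositive, while the jump of $y'$ is nonnegative. So both derivatives vanish, and $\mu$ has no atoms in $J$.

Given a compact interval $J'\subset J$, integrate between the first and last zeros of $y$ in $J'$, if there are any. This gives $\int_{J'}|a|^2d\mu\le\int_{J'}|G|$. Consequently $d\mu=\rho\,dt$ on $J$ and

$$\rho+|q'|\le\frac Cb\Big(|q|+\frac1r\Big).$$

Set $N=|q(t)|+1/r$. Gronwall's lemma yields $cN\le|q|+1/r\le CN$ on $J$, and then (9) gives $|u'|\le CN$.

Suppose that $Nr\ge C_1$, with $C_1$ large. Then $|q|\ge cN/2$ on $J$. Since $|g^*q|=1$, (7) shows that $\Omega$ is invertible, with $\|\Omega^{-1}\|\le C/N$ and $\|(\Omega^{-1})'\|\le C/(Nb)$. Define $e$ by (12). As before $|e'|\le C/b$, and (9) becomes

$$u=(\Omega^{-1}u)'-(\Omega^{-1})'u+\kappa e,\qquad0\le\kappa:=\rho|\Omega^{-1}a|\le C .$$

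Averaging over $[t-\ell,t+\ell]$ gives (11) with $e_0=e(t)$. □

## 4. Continuity of Optimal Controls at Characteristic Points

**Theorem 4.1.** *Assume (4) and $\partial K\in C^{1,1}_{loc}$, and let $(z,u)$ be a shortest arc on $[0,T]$. Then, after modification on a null set, $u$ is continuous on $(0,T)$. In particular $z\in C^1((0,T))$. More precisely, let $t_0\in(0,T)$.*

*i) If $z(t_0)$ is not a characteristic point of $\partial K$, then $u$ is Lipschitz near $t_0$.*

*ii) If $z(t_0)$ is characteristic, then $|u(t)-u(t_0)|=O(|t-t_0|^{\sigma_0})$ as $t\to t_0$, where $\sigma_0>0$ depends only on $g$ and $K$ near $z(t_0)$.*

Statement *i*) follows from Proposition 3.1 and the remark after (9). For *ii*) we keep the setting of Section 2, with $a(x_0)=0$, and write

$$b(t)=|a(z(t))|\le L|t| .$$

We first construct normal extremals close to $z$.

**Lemma 4.2.** *For every $\Lambda\ge1$ there are a trajectory/control pair $(x,w)$ in $K\cap V$ on $I$, a measure $\mu\ge0$ carried by $\{h(x)=0\}$ and a solution $q$ of (8) such that $v=g(x)^*q=2w-u$ a.e. and*

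$$\int_I|w-u|^2\le\frac C\Lambda,\qquad\|x-z\|_\infty\le\frac C{\sqrt\Lambda},\qquad\mu(I)\le C\Lambda .\tag{13}$$

*Furthermore, for all $[s,t]\subset I$,*

$$\mu([s,t])+\sup_{[s,t]}|q|\le C\big(|q(s-)|+|q(t)|\big).\tag{14}$$

**Proof.** Among trajectories in $K$ on $I$ with free end points, minimize

$$\frac12\int_I\big(|w|^2+|w-u|^2\big)+\Lambda\delta,\qquad\delta=|x(-R)-z(-R)|+|x(R)-z(R)| .$$

The cost of $(z,u)$ is $R$. A pair with cost at most $R$ has $\int_I|w|\le2R$ and $\delta\le R$, so it stays within $CR$ of $x_0$. Weak compactness in $L^2$ then provides a minimizer $(x,w)$. By Lemma 2.3,

$$2R\le\int_I|w|+C\sqrt\delta\le\frac12\int_I|w|^2+R+C\sqrt\delta .$$

Therefore $\frac12\int_I|w-u|^2+\Lambda\delta\le C\sqrt\delta$. This gives $\delta\le C\Lambda^{-2}$ and the first estimate in (13). The second follows from Gronwall's lemma.

Apply Proposition 2.2 and let $Q=\sup_{[s,t]}|q|$. From (8), and from its scalar product with $\nu$ together with (5),

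$$Q\le|q(s-)|+CRQ+C\mu([s,t]),\qquad\tfrac12\mu([s,t])\le|q(s-)|+|q(t)|+CRQ .$$

For small $R$ these imply (14). Transversality gives $|q((-R)-)|+|q(R)|\le2\lambda\Lambda$. By (14), $\lambda=0$ would force all multipliers to vanish. So $\lambda=1$, $v=2w-u$ and $\mu(I)\le C\Lambda$. □

The next lemma is the key step. It shows that the multipliers are much smaller than $\Lambda$ where $a$ is small.

**Lemma 4.3.** *There are constants $\gamma\in(0,1)$ and $\Lambda_0$, and a constant $C_R$ depending also on $R$, with the following property. If $\Lambda\ge\Lambda_0$, $|t|\le R/2$ and $\max\{b(t),\Lambda^{-1/2}\}\le r\le R/8$, then the multipliers of Lemma 4.2 satisfy*

$$\mu([t-r,t+r])+\sup_{[t-r,t+r]}|q|\le C_R\Big(\Lambda r^\gamma+\frac1r\Big).$$

**Proof.** Let $\max\{b(t),\Lambda^{-1/2}\}\le r\le R/4$, and let $J$ be one of the intervals $(t-2r,t-r)$ and $(t+r,t+2r)$. By (6) and (13), $|a(z)|\le3Lr$ and $|a(x)|\le Cr$ on $\bar J$. If $\Lambda_0$ is large, then also

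$$\int_J|w-u|\le C\sqrt{r/\Lambda}\le Cr\Lambda^{-1/4}\le c_1r/4 .$$

In particular $\int_J(|w|+|v|)\le Cr$.

By Lemma 2.4 and $|u|=1$, there are intervals $J_1,J_2\subset J$ of length $c_1r/4$ such that $|\int_{s_1}^{s_2}u|\ge c_1r/2$ for all $s_i\in J_i$. Choose $s_i\in J_i$ with $|v(s_i)|\le C$. Then $W=\int_{s_1}^{s_2}w$ satisfies $|W|\ge c_1r/4$.

Let $Q=\sup_J|q|$. By (8), the oscillations of $q$ and of $\Omega(x,q)$ on $J$ are at most $C(\mu(J)+rQ)$. Integrating (9) from $s_1$ to $s_2$ and using $|a(x)|\le Cr$, we obtain

$$|\Omega(x(s_1),q(s_1))W|\le C+Cr\big(\mu(J)+rQ\big).$$

By (7), $|q(s_1)|\le C(1/r+\mu(J)+rQ)$. The oscillation bound gives the same estimate for $Q$. Since $R$ is small, the term $CrQ$ can be absorbed:

$$\sup_J|q|\le C\big(\mu(J)+1/r\big).$$

Set $M(r)=\mu([t-r,t+r])$. The last inequality, used on both sides of $[t-r,t+r]$, bounds $q((t-r)-)$ and, by right continuity, $q(t+r)$. So (14) yields

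$$M(r)+\sup_{[t-r,t+r]}|q|\le C_2\big(M(2r)-M(r)+1/r\big),\tag{15}$$

where we may assume $C_2>1$. Hence $M(r)\le2^{-\gamma}M(2r)+1/r$, with $2^{-\gamma}=C_2/(C_2+1)$. Iterate until the radius lies in $(R/4,R/2]$ and use $\mu(I)\le C\Lambda$. This gives $M(r)\le C_R\Lambda r^\gamma+2/r$. For $r\le R/8$, insert the resulting bound for $M(2r)$ in (15). □

For the rest of this section $R$ is fixed and constants may depend on it. Set $\sigma=\gamma/8$.

**Lemma 4.4.** *For all sufficiently small $|t|$ and $\ell>0$,*

$$\frac1{2\ell}\int_{t-\ell}^{t+\ell}|u-u_{t,\ell}|\le C\max\{\ell,b(t)\}^\sigma .\tag{16}$$

**Proof.** Let $r=\max\{\ell,b(t)\}$, $\varepsilon=r^\sigma$ and $\Lambda=1/(\ell\varepsilon^2)$. Then $\Lambda\ge1/r$, so Lemma 4.3 applies with radius $\sqrt r\ge2\ell$. On $J=[t-2\ell,t+2\ell]$, that lemma and (13) give

$$\ell\Big(\mu(J)+\sup_J|q|\Big)\le C\big(\varepsilon^{-2}r^{\gamma/2}+r^{1/2}\big)\le C\varepsilon^2,\qquad\int_J|w-u|\le C\varepsilon\ell .\tag{17}$$

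Thus $\int_J|w|\le C\ell$. With $a_0=a(x(t))$ we have $|a(x)-a_0|\le C\ell$ on $J$. By (9) and (17),

$$\text{the measure }dv-a_0\,d\mu\text{ has total variation at most }C\varepsilon^2\text{ on }J.\tag{18}$$

We claim that

$$|a_0|\,\mu([t-\ell,t+\ell])\le C\varepsilon .\tag{19}$$

If $|a_0|\le\ell/\varepsilon$, this follows from (17). Otherwise set $y=h(x)/|a_0|\le0$ and $\phi=\langle a_0,v\rangle/|a_0|$. Since $v-w=w-u$,

$$\int_J|y'-\phi|\le\frac{C\ell}{|a_0|}\int_J|w|+\int_J|w-u|\le C\varepsilon\ell .$$

We may assume that $y$ has zeros in $[t-\ell,t+\ell]$. Let $s_1\le s_2$ be the first and the last one. Then

$$\int_{s_2}^{s_2+\ell}y'\le0\le\int_{s_1-\ell}^{s_1}y' .$$

So the mean of $\phi$ on $(s_2,s_2+\ell)$ exceeds its mean on $(s_1-\ell,s_1)$ by at most $C\varepsilon$. By (18) and positivity of $\mu$, this difference is at least $|a_0|\mu([s_1,s_2])-C\varepsilon^2$. As $\mu$ is carried by the zeros of $y$, (19) follows.

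By (18) and (19), the oscillation of $v$ on $[t-\ell,t+\ell]$ is at most $C\varepsilon$. Since $v-u=2(w-u)$, (17) now gives (16). □

Estimate (16) is not summable over the dyadic scales below $b(t)$. Proposition 3.1 takes care of those scales.

**Proof of Theorem 4.1 *ii*).** Comparing means over successive dyadic radii, we deduce from (16), for small $|t|$ and $0<\ell'\le\ell$ small, that

$$|u_{t,\ell'}-u_{t,\ell}|\le C\ell^\sigma\qquad\text{if }b(t)\le\ell',\tag{20}$$

$$|u_{t,\ell'}-u_{t,\ell}|\le Cb(t)^\sigma\log(2\ell/\ell')\qquad\text{if }\ell\le b(t).\tag{21}$$

The limit of $u_{t,\ell}$ as $\ell\to0$ exists by (20) when $b(t)=0$, and by Proposition 3.1 when $b(t)>0$. We take it as the value $u(t)$. This agrees with the representative used in *i*).

We claim that, if $b=b(t)>0$ is small, then

$$|u(t)-u_{t,b}|\le Cb^{\sigma/2}.\tag{22}$$

Apply Proposition 3.1 with $r=b/(2L)$. If $N\le b^{-3}$, then $|u(t)-u_{t,b^4}|\le Cb$, and (21) gives (22).

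Let $N>b^{-3}$, so that $Nr\ge C_1$. Consider the radii

$$\ell_0=b/N<\ell_1=1/(Nb)<\ell_2=b^2 .$$

The Lipschitz bound gives $|u(t)-u_{t,\ell_0}|\le Cb$. By (21), both $|u_{t,\ell_0}-u_{t,\ell_1}|$ and $|u_{t,\ell_2}-u_{t,b}|$ are at most $Cb^\sigma\log(1/b)$. For $i=1,2$, (11) places $u_{t,\ell_i}$ within $Cb$ of the ray $\mathbb R_+e_0$. By (16) and $|u|=1$, its norm is within $Cb^\sigma$ of $1$. So $u_{t,\ell_1}$ and $u_{t,\ell_2}$ are both within $Cb^\sigma$ of $e_0$, and (22) follows.

By (20) and (22), $|u(t)-u_{t,\ell}|\le C\ell^{\sigma/2}$ whenever $\ell\ge b(t)$ is small and positive. For $t\ne0$ take $\ell=L|t|$. Then $[t-\ell,t+\ell]\subset[-2\ell,2\ell]$, so (16) gives $|u_{t,\ell}-u_{0,2\ell}|\le C\ell^\sigma$. Also $|u_{0,2\ell}-u(0)|\le C\ell^\sigma$ by (20). Hence $|u(t)-u(0)|\le C|t|^{\sigma/2}$, which is *ii*) with $\sigma_0=\gamma/16$. □

## 5. Necessity of the Contact Condition in Dimension Three

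The following elementary identity measures what a trajectory can gain by moving backwards.

**Lemma 5.1.** *Let $x_1,B,y$ be Lipschitz functions on $[0,\tau]$ with $|x_1'|\le1$, $|B'|\le\Gamma$, $y'=-Bx_1'$ and $y(0)=0$. Set*

$$\chi(t)=\min_{[0,t]}x_1,\quad k=x_1-\chi,\quad\Theta=\{k>0\},\quad Y=y+Bk,\quad E=\int_0^\tau(1+x_1').$$

*Then $x_1=\chi$ and $Y=y$ wherever $\chi'\neq0$, and*

$$Y'=B|\chi'|+kB'\ \text{ a.e.},\qquad\int_0^\tau|kB'|\le\tfrac12\Gamma|\Theta|^2 .\tag{23}$$

*Moreover $\int_\Theta x_1'=k(\tau)\in[0,E/2]$ and $|\Theta|\le E$.*

**Proof.** We have $\chi'=0$ on $\Theta$ and $\chi'=x_1'\le0$ a.e. outside $\Theta$. Differentiating $Y$ gives the identity. Next, $k(t)=\int_{\Theta\cap[0,t]}x_1'\le|\Theta\cap[0,t]|$, which gives the integral bound. Finally $2k(\tau)\le|\Theta|+k(\tau)=\int_\Theta(1+x_1')\le E$. □

**Theorem 5.2.** *Let $X_1,X_2$ be smooth, pointwise linearly independent vector fields on $\mathbb R^3$. The following are equivalent.*

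*i) The function $\det(X_1,X_2,[X_1,X_2])$ vanishes nowhere.*

*ii) For every closed $K$ with $C^{1,1}_{loc}$ boundary, all shortest arcs are $C^1$ on their open time interval.*

*iii) The same holds for every closed $K$ with $C^\infty$ boundary.*

*If i) fails, then for some $K$ with $C^\infty$ boundary there is a shortest arc made of two smooth pieces that meet at a right angle.*

Angles and horizontal gradients refer to the scalar product on $D=\operatorname{span}\{X_1,X_2\}$ for which $X_1,X_2$ are orthonormal.

**Proof.** Here *i*) is equivalent to (4). So *i*) implies *ii*) by Theorem 4.1, and *ii*) implies *iii*). Assume that the zero set $\Sigma$ of the determinant is nonempty. We construct the corner.

*Step 1. Choice of the vertex.* Suppose that some open ball disjoint from $\Sigma$ has a boundary point $p\in\Sigma$ at which its sphere is not tangent to $D_p$. Then let $e\in D_p$ be a unit vector pointing strictly into the ball. The determinant has constant sign in this ball.

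Otherwise we use Bony's theorem [6]: a closed set is invariant under the flow of a locally Lipschitz field that is orthogonal to all its exterior ball normals. In this case $\Sigma$ is invariant under the flow of every smooth section of $D$, and we take any $p\in\Sigma$ and any unit vector $e\in D_p$.

*Step 2. Coordinates.* Consider a smooth surface through $p$ that is not tangent to $D_p$. The method of characteristics gives, near $p$, a smooth solution of $|g^*\nabla s|=1$ vanishing on this surface. Such a function changes along a trajectory by at most its length.

Let $s_2$ be such a solution whose horizontal gradient at $p$ is orthogonal to $e$, and let $\gamma_2$ be the integral curve of this gradient through $p$. Then $s_2(\gamma_2(t))=t$. Take a surface $S$ containing $\gamma_2$ and not tangent to $D_p$. Let $s_1$ be the solution vanishing on $S$ whose horizontal gradient $X$ satisfies $X(p)=e$. Let $Z$ be the unit section of $D$ orthogonal to $X$ with $Z(p)=\gamma_2'(0)$. Then $Xs_1=1$, $Zs_1=0$, and $\gamma_2$ is an integral curve of $Z$.

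Choose a curve $\gamma_3$ in $S$ through $p$, transversal to $\gamma_2$, and use the chart $(x_1,x_2,x_3)\mapsto e^{x_2Z}e^{x_1X}\gamma_3(x_3)$. In it $s_1=x_1$ and

$$Z=\partial_2,\qquad X=\partial_1+A\partial_2-B\partial_3,\qquad A=B=0\ \text{ on }\{x_2=0\}.$$

The function $\partial_2B$ is the determinant times a nonvanishing factor. Hence $\nabla B(0)=0$. After replacing $x_3$ by $-x_3$ if necessary, there is $\vartheta\in(0,1]$ such that, near the origin,

$$B(x_1,x_2,0)\le0\qquad\text{if }-\vartheta x_1\le x_2\le0 .\tag{24}$$

Indeed, in the first case of Step 1, $\partial_2B$ has constant sign on a sector around the positive $x_1$-axis. In the second case $\{x_3=0\}\subset\Sigma$, so $B(x_1,x_2,0)=0$.

Let $K$ be a closed set with smooth boundary that coincides with $\{x_3\ge x_1x_2\}$ near $p$. Let $z$ go from $(T,0,0)$ to the origin and then to $(0,T,0)$ along the axes. It lies in $K$, has length $2T$ and has a right angle.

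*Step 3. Minimality for small $T$.* Let $x$ be a unit speed trajectory in $K$ with the same end points and length at most $2T$. It stays within $CT$ of the origin. In this step, constants do not depend on $T$. If $(w_1,w_2)$ is its control in the frame $X,Z$, then

$$x_1'=w_1,\qquad x_2'=w_2+Aw_1,\qquad x_3'=-Bx_1' .$$

Let $\tau$ be the first time at which $x_1=x_2$, and let $\varepsilon$ be their common value, which may be negative. Apply Lemma 5.1 with $y=x_3$ and $\Gamma=CT$. Then $\tau=T-\varepsilon+E$. Set $F=E+|\varepsilon|\le CT$.

For $t\le\tau$ we have $0\le\tau-t\le x_1(t)+F$. Also $|w_2|\le\sqrt{2(1+w_1)}\le\vartheta/4+2(1+w_1)/\vartheta$, and $|A|\le\vartheta/4$ for small $T$. Integrating $x_2'$ over $[t,\tau]$ gives $|x_2(t)|\le\frac\vartheta2x_1(t)+CF$. Therefore

$$|x_2(t)|\ge\vartheta x_1(t)\quad\Longrightarrow\quad|x_1(t)|+|x_2(t)|\le CF .\tag{25}$$

Consider a time at which $\chi'\ne0$ and $Y=x_3>0$. We have

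$$B(x)\le B(x_1,x_2,0)+CY,\qquad|B(x_1,x_2,0)|\le C|x_2|(|x_1|+|x_2|).$$

If $-\vartheta x_1<x_2\le0$, then $B\le CY$ by (24). If $0<x_2<\vartheta x_1$, then $B\le Cx_1x_2+CY\le CY$ by the state constraint. In the remaining case, (25) gives $|\chi|\le CF$ and $B\le CY+CF^2$. So by (23),

$$(Y^+)'\le CY^++CF^2|\chi'|\,\mathbf 1_{\{|\chi|\le CF\}}+|kB'| .$$

Gronwall's lemma gives $Y(\tau)\le CF^3+CTE^2\le CTF^2$. Since $|B(x(\tau))|\le CT|\varepsilon|$ and $k(\tau)\le E$, we conclude that

$$\varepsilon^2\le x_3(\tau)\le CTF^2 .$$

For small $T$ it follows that $|\varepsilon|+x_3(\tau)\le C\sqrt T\,E$. The length of $x$ after time $\tau$ is at least $T-s_2(x(\tau))\ge T-C\sqrt T\,E$. So its total length is at least $2T+(1-C\sqrt T)E\ge2T$. □

**Remark.** Step 3 applies directly to $X_1=\partial_1-x_1x_2\partial_3$, $X_2=\partial_2$ and $K=\{x_3\ge x_1x_2\}$. Taking $x_3-x_1x_2$ as third coordinate, we get a polynomial bracket generating system of step three with a minimizing corner in a half-space. □

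## 6. Examples in the Heisenberg Group

In this section

$$X_1=\partial_1-x_2\partial_3,\qquad X_2=\partial_2 .$$

Condition (4) holds, trajectories satisfy $x_3'=-x_2x_1'$, and their length is the Euclidean length of $(x_1,x_2)$.

In the first two examples, $z$ is again the path along the axes from $(T,0,0)$ through the origin to $(0,T,0)$. Suppose that a unit speed trajectory in $K$ with these end points has length less than $2T$. Define $\tau$ and $\varepsilon$ as in Step 3 above, and apply Lemma 5.1 with $y=x_3$, $B=x_2$ and $\Gamma=1$. The total length is at least $\tau+T-\varepsilon=2T+E-2\varepsilon$, and also at least $2\varepsilon$. Hence $E<2\varepsilon$, and

$$0<\varepsilon<T,\qquad0\le k(\tau)<\varepsilon,\qquad\chi>0,\qquad\int_0^\tau|kx_2'|\le2\varepsilon^2 .\tag{26}$$

**Example 6.1 (a corner on a sleek set).** Let $T=e^{-3}$ and

$$K=\Big\{x_3\ge x_1x_2\log\frac1{x_1^2+x_2^2}\Big\},$$

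where the right-hand side is $0$ for $x_1=x_2=0$. The boundary is $C^{1,\alpha}_{loc}$ for every $\alpha<1$, so $K$ is sleek.

At a time in $[0,\tau]$ with $\chi'\ne0$ we have $x_2\le x_1=\chi\le T$. If $x_2>0$, then $x_1^2+x_2^2\le\chi$. So the constraint gives $x_2\le Y^+/(\chi\log(1/\chi))$. In (23), use this bound while $\chi\ge\varepsilon$, and the bound $x_2\le\chi$ afterwards. By Gronwall's lemma and (26),

$$\varepsilon^2\log\frac1\varepsilon\le x_3(\tau)\le Y(\tau)\le2\varepsilon^2\,\frac{\log(1/\varepsilon)}{\log(1/T)}+\frac{\varepsilon^2}2 .$$

Thus $\log(1/\varepsilon)\le3/2$, contradicting $\varepsilon<e^{-3}$. So $z$ is a shortest arc.

**Example 6.2 (a corner with two smooth constraints).** Let $T>0$ and

$$K=\{x_2\ge0,\ x_3+4x_1x_2\le0\}.$$

The two boundaries are transversal, and in the coordinates $(x_1,x_2,x_3+4x_1x_2)$ the set $K$ is a convex dihedral angle. Since $x_2\ge0$, (23) and (26) give $Y(\tau)\ge-2\varepsilon^2$. Therefore $x_3(\tau)=Y(\tau)-\varepsilon k(\tau)\ge-3\varepsilon^2$, whereas the constraint requires $x_3(\tau)\le-4\varepsilon^2$. Again $z$ is a shortest arc.

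Both examples satisfy every assumption of [9, Theorem 3.4] except normality. The next one shows that Theorem 4.1 cannot be reduced to that theorem, and that the exponent $\sigma_0$ must depend on $K$.

**Example 6.3 (failure of normality, and small Hölder exponents).** Let $\beta\in(0,1)$ or $\beta=2$. Set $\omega=\min\{\beta,1\}$, $f(s)=s|s|^\beta$ and

$$\xi=x_2-f(x_1),\qquad y=x_3+\int_0^{x_1}f,\qquad K=\{\omega y\ge x_1\xi\}.$$

The boundary of $K$ is $C^2$, and $y'=-\xi x_1'$ along trajectories. We claim that for small $T$ the curve $\xi=y=0$, traversed from $x_1=T$ to $x_1=-T$, is a shortest arc.

Let $\ell_*$ be the length of the graph of $f$ over $[0,T]$. The system, the set $K$ and the curve are invariant under $(x_1,x_2,x_3)\mapsto(-x_1,-x_2,x_3)$. So it suffices to consider a unit speed trajectory $(x,w)$ in $K$ that starts at the initial point of the curve and first reaches $\{x_1=0\}$ at time $\tau$, and to show that $\tau\ge\ell_*$. We may assume $\tau\le\ell_*\le2T$.

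Use Lemma 5.1 with $B=\xi$ and $\Gamma=2$, and set

$$\mathbf t(s)=-\frac{(1,f'(s))}{\sqrt{1+f'(s)^2}},\qquad\mathcal E=\frac12\int_0^\tau|w-\mathbf t(\chi)|^2=\tau-\int_0^\tau\langle\mathbf t(\chi),w\rangle .$$

Let $\xi_s$ be the value of $\xi$ at the first time when $x_1=s$. Write $(x_1,x_2)=(\chi,f(\chi))+P$. The first term contributes $\ell_*$ to the last integral. Integrate the contribution of $P$ by parts. The boundary terms vanish, $P=(0,\xi)$ where $\chi'\ne0$, and $|\mathbf t'(s)|\le Cs^{\omega-1}$. Hence

$$\tau\ge\ell_*+\mathcal E-C\int_0^Ts^{\omega-1}|\xi_s|\,ds .\tag{27}$$

For small $T$ we have $1+w_1\le|w-\mathbf t(\chi)|^2+\frac12$. So every measurable $A\subset[0,\tau]$ satisfies

$$|A|\le4\mathcal E-2\int_Aw_1 .\tag{28}$$

In particular $|\Theta|\le4\mathcal E$. Where $k=0$ and $\chi>0$, the constraint reads $\xi\le\omega Y/\chi$. By (23) and Gronwall's lemma, $Y\le C\mathcal E^2(T/\chi)^\omega$. Using also $Y(\tau)=y(\tau)\ge0$, we get

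$$\xi_s\le C\mathcal E^2T^\omega s^{-1-\omega},\qquad\int_0^T\xi_s\,ds\ge-C\mathcal E^2 .\tag{29}$$

If $\mathcal E=0$, then $\xi_s=0$ a.e. and (27) gives the claim. Otherwise let $\delta=\min\{\mathcal E,T\}$, so that $\delta\le\mathcal E\le4\delta$. By (28), the time remaining after $x_1$ first reaches $\delta$ is at most $C\delta$. So the oscillation of $\xi_s$ over $s\in[0,\delta]$ is at most $C\delta$. Together with (29), this gives successively

$$\int_0^T\xi_s^+\,ds\le CT^\omega\delta^{2-\omega},\qquad\int_0^T|\xi_s|\,ds\le CT^\omega\delta^{2-\omega},\qquad\sup_{s\le\delta}|\xi_s|\le CT^\omega\delta^{1-\omega}.$$

Splitting the integral in (27) at $\delta$, we obtain $\tau\ge\ell_*+(1-CT^\omega)\mathcal E\ge\ell_*$. The claim is proved.

The optimal control is $u=\mathbf t(x_1)$. For $\beta<1$, its Hölder exponent at the passage through the origin is exactly $\beta$, which can be arbitrarily small.

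For $\beta=2$ we have $K=\{h\le0\}$ with $h=x_1x_2-\frac54x_1^4-x_3$, and the arc is $(s,s^3,-s^4/4)$ with $s$ decreasing. Suppose that it has a normal multiplier on a neighborhood of the time when $s=0$. Then (8) and $u=g^*q$ give

$$dq_3=-d\mu,\qquad du_2=q_3\,ds-s\,dq_3 .$$

So $q_3$ is a nondecreasing function of $s$. On the other hand, $u_2=-3s^2(1+9s^4)^{-1/2}$ and $d(q_3/s)=-s^{-2}du_2$ for $s>0$. This yields $dq_3/ds=6\log s+O(1)$ as $s\to0+$, a contradiction. Hence no such multiplier exists.

**Example 6.4 (a minimizing spiral).** Let $(\varrho,\theta)$ be polar coordinates in the $(x_1,x_2)$-plane and $\zeta=x_3+x_1x_2/2$. Along trajectories, $\zeta'=\varrho^2\theta'/2$. Take $K=\{\zeta\ge\varrho^2\}$. For a trajectory in $K$, wherever $\varrho>0$,

$$|w|^2=\varrho'^2+\frac{4\zeta'^2}{\varrho^2}\ge\varrho'^2+\frac{4\zeta'^2}\zeta=\Big|\frac d{dt}\big(\varrho,4\sqrt\zeta\,\big)\Big|^2\quad\text{a.e.}$$

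The last expression vanishes a.e. on $\{\varrho=0<\zeta\}$. Integrating from the last time at which $\zeta=0$, we see that every trajectory in $K$ from the origin to the circle $\{\varrho=\zeta=1\}$ has length at least $\sqrt{17}$. The trajectory

$$\varrho=s,\qquad\theta=4\log s,\qquad\zeta=s^2,\qquad0<s\le1,$$

completed by the origin, has exactly this length. It is therefore a shortest arc, and it has no derivative at its initial point. So Theorem 4.1 does not extend to the closed interval, even for polynomial data.

**Remark.** We have not determined the best exponent $\sigma_0$. We also do not know whether Theorem 4.1 remains true when (4) is weakened to the requirement that the fields and their first brackets span $\mathbb R^n$. For two independent fields in $\mathbb R^3$ the two conditions coincide. □
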